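\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}

\title{A Short Proof of Corrected Convergence Bounds for Federated
Learning with Integrated Sensing, Communication, and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with integrated sensing, communication, and
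computation (FL-ISCC), devices enlarge their datasets during training and
aggregate their updates over a noisy channel. Liang, Chen, and Jiang stated
bounds on the average squared gradient norm of two such algorithms,
FedAVG-ISCC and FedSGD-ISCC. We give a short analysis of both, which
estimates the gradient at the end of each round, so that a round involves
only one loss function. Our findings are as follows.
1) The two bounds are false as printed, because they omit the change in the
loss caused by new samples. The FedAVG-ISCC statement also omits a
learning-rate condition that its proof uses and that matters only for a
single local update.
2) With these omissions repaired, both bounds hold, and no printed constant
has to be increased. If the new samples do not raise the loss, as the
original argument tacitly assumes, the printed inequalities follow verbatim.
3) The gradient bound assumption, the dataset growth ratios, and the factor
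$1/(2-\alpha^2)$ can all be removed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} devices in 6G networks are expected to gather data,
learn from it, and exchange what they learn within a single process, a
design known as integrated sensing, communication, and computation (ISCC).
Federated learning (FL) suits this design because the samples stay on the
devices. Its two basic algorithms are FedAVG, which averages models after
several local updates, and FedSGD, which averages gradients \cite{McMahan}.

Under ISCC, these algorithms train on datasets that grow in every round. The
objective therefore moves, and the decreases achieved in successive rounds no
longer telescope. This paper gives a short way to deal with that difficulty.

\subsection{Related work}

For fixed datasets, the usual nonconvex analysis of FedAVG views a round as
one perturbed gradient step and bounds the drift of the local models through
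gradient dissimilarity. See Wang \emph{et al.} \cite{Wang} and Karimireddy
\emph{et al.} \cite{Scaffold}. We use the same decomposition of a round.
Over-the-air aggregation errors are treated in \cite{Cao}.

Data acquisition during training is studied in
\cite{Liu,Marfoq,LiangTWC}. Our subject is the work of Liang, Chen, and
Jiang \cite{Source}, whose Theorem~1 concerns FedAVG-ISCC and whose Theorem~2
concerns FedSGD-ISCC. The closest later analysis we know is that of
Karbalayghareh, Love, and Brinton \cite{KLB}. It covers a richer sensing
model and already contains a term for the change of the objective, so the
idea of such a term is not ours. It assumes uniformly bounded losses and
mini-batch gradients, and it splits the error sources into bias and variance.
Our two theorems need neither these assumptions nor this split.

Our main tool comes from the worst-case analysis of gradient descent.
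Lemma~\ref{lem:end} below is a consequence of the smooth interpolation
inequality of Taylor, Hendrickx, and Glineur \cite{THG}, which we reprove.
Abbaszadehpeivasti, de~Klerk, and Zamani \cite{AKZ} used that inequality to
control the gradients at both ends of an exact gradient step on a fixed
function. We apply this idea to an inexact step on a moving objective.

\subsection{Motivation and contribution}

In round $t$ the devices train on the new cumulative dataset, whereas the
proof in \cite{Source} estimates the gradient on the previous one. To connect
the two, it splits every gradient into an old and a new part, treats the
first round separately, and runs three drift estimates. A second two-case
argument handles FedSGD-ISCC.

However, the gradient on the previous dataset is simply the gradient at the
\emph{end} of the previous round. If we estimate it there, gradients on
different datasets never have to be compared. This leads to the following
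contributions.

\begin{itemize}
\item \textbf{A short proof:} One deterministic inequality and one scalar
recursion give the bound for FedAVG-ISCC (Theorem~\ref{thm:avg}). The
inequality alone gives the bound for FedSGD-ISCC (Theorem~\ref{thm:sgd}). No
result of \cite{Source} is used.

\item \textbf{No loss in the constants:} We bound the same quantity as
\cite{Source}. Apart from one correction term, each of our terms is at most
its printed counterpart (Corollary~\ref{cor:source}).

\item \textbf{Necessity of the corrections:} We do not prove the statements
of \cite{Source} in their literal form, because they are false.
Section~\ref{sec:examples} shows that neither the correction term nor the
learning-rate condition for a single local update can be dropped.
\end{itemize}

\section{System model}

We recall the parts of the model of \cite{Source} that enter the convergence
bounds.

\subsection{FL-ISCC framework}

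A server and $N$ devices train a model $\bw\in\mathbb{R}^q$ for $T$ rounds,
starting from a fixed $\bw_0$. In round $t$, device $n$ appends a batch
$\mathcal{D}^n_t$ to its data and obtains the cumulative dataset
$\mathcal{S}^n_t$, of size $S^n_t$. Pooling over the devices gives
$\mathcal{D}_t$ and $\mathcal{S}_t$, of sizes $D_t$ and $S_t\ge1$. The
datasets are arbitrary but fixed. The aggregation weights are
$\rho^n_t=S^n_t/S_t$, and devices of weight zero are left out.

Let $F(\bw;\mathcal{S})$ be the mean sample loss on $\mathcal{S}$, and write
\begin{equation*}
F^n_t=F(\cdot\,;\mathcal{S}^n_t),\qquad
F_t=F(\cdot\,;\mathcal{S}_t)=\sum_{n}\rho^n_tF^n_t .
\end{equation*}
Since $\mathcal{S}_0$ is empty, we set $F_0=F_1$, as is done in the case
$t=1$ of \cite[Lemma~2]{Source}. The quantity to be bounded is
\begin{equation}
\Gamma_T=\frac1T\sum_{t=1}^{T}\E\|\nabla F_{t-1}(\bw_{t-1})\|^2 ,
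\end{equation}
where $\bw_t$ is the global model after round $t$. The total change of the
loss due to sensing is
\begin{equation}
\Delta_T=\sum_{t=2}^{T}\E\big[F_t(\bw_{t-1})-F_{t-1}(\bw_{t-1})\big].
\end{equation}
It may have either sign.

\subsection{Global model update for FedAVG-ISCC}

Device $n$ starts from $\bw^n_{t,0}=\bw_{t-1}$ and makes $\tau\ge1$ local
updates with learning rate $\eta>0$:
\begin{equation}\label{eq:local}
\bw^n_{t,i+1}=\bw^n_{t,i}
-\eta\big(\nabla F^n_t(\bw^n_{t,i})+\bzeta^n_{t,i}\big),\quad 0\le i<\tau .
\end{equation}
Here $\bzeta^n_{t,i}$ is the mini-batch noise. With communication error
$\beps_t$, the server obtains
\begin{equation}\label{eq:avg}
\bw_t=\sum_n\rho^n_t\bw^n_{t,\tau}+\beps_t .
\end{equation}

\subsection{Global model update for FedSGD-ISCC}

The devices send full-batch gradients, and the error enters their aggregate:
\begin{equation}\label{eq:sgd}
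\bw_t=\bw_{t-1}-\eta\big(\nabla F_t(\bw_{t-1})+\beps_t\big).
\end{equation}

\subsection{Communication model}

The error $\beps_t$ may be any random vector with finite second moment. It
may be biased and may depend on the transmitted parameters, as over-the-air
errors do. We abbreviate
\begin{equation*}
\mathcal{E}_T=\frac1T\sum_{t=1}^T\E\|\beps_t\|^2,\qquad
\bar\rho=\frac1T\sum_{t=1}^T\sum_n(\rho^n_t)^2 .
\end{equation*}
The bound in \cite{Source} is written with round-independent weights, for
which $\bar\rho=\sum_n(\rho^n)^2$.

\section{Convergence Analysis and Performance Evaluation}

We first state the assumptions and an inequality common to both algorithms.
We then derive the two bounds and compare them with those of \cite{Source}.

\subsection{Assumptions and preliminaries}

\textbf{Assumption 1 (Smoothness).} Every $\nabla F^n_t$ is $L$-Lipschitz,
with $L>0$. The number $F^*$ is a lower bound for $F_1$ and $F_T$.

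\textbf{Assumption 2 (Mini-batch noise).} Given everything that precedes
local update $i$ of round $t$, the vectors
$\bzeta^1_{t,i},\dots,\bzeta^N_{t,i}$ are independent, with mean zero and
second moment at most $\sigma^2$.

\textbf{Assumption 3 (Dissimilarity).} There are $1\le\alpha^2\le2$ and
$\beta^2\ge0$ such that, for all $t$ and $\bw$,
\begin{equation*}
\sum_n\rho^n_t\|\nabla F^n_t(\bw)\|^2\le\alpha^2\|\nabla F_t(\bw)\|^2+\beta^2 .
\end{equation*}

These are Assumptions 1, 3, and 4 of \cite{Source}, in the standard form in
which its Appendix~B uses them. In particular, step (g) there uses Lipschitz
local gradients, and step (c) uses independence across devices. We have
restored a squared norm and a gradient sign missing from the printed
assumptions. The symbol $F^*$ is not defined in \cite{Source}, and its bounds
are meaningful only for $\alpha^2<2$. Its remaining assumption, a bound $G_t$
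on the squared gradient norm, is not needed here.

Gradients grow at most linearly, so all iterates have finite second moments
and all expectations below are finite. If $\nabla h$ is $K$-Lipschitz,
integration along a segment gives the descent inequality \cite{Nesterov}
\begin{equation}\label{eq:descent}
h(\bw)\le h(\bv)+\langle\nabla h(\bv),\bw-\bv\rangle+\tfrac K2\|\bw-\bv\|^2 .
\end{equation}
If also $h\ge h^*$, the choice $\bw=\bv-\nabla h(\bv)/K$ yields
\begin{equation}\label{eq:gap}
\|\nabla h(\bv)\|^2\le2K\big(h(\bv)-h^*\big).
\end{equation}

The first lemma bounds the gradient at the end of an arbitrary step. In it,
$P$ is the actual decrease per unit step size, and $Q$ is the decrease that
\eqref{eq:descent} guarantees.

\begin{lemma}\label{lem:end}
Let $\nabla h$ be $L$-Lipschitz and let $\by=\bx-\gamma\bd$ with $\gamma>0$.
Put $\bg=\nabla h(\bx)$, $\ell=L\gamma$, and
\begin{equation*}
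P=\frac{h(\bx)-h(\by)}{\gamma},\qquad
Q=\langle\bg,\bd\rangle-\frac\ell2\|\bd\|^2 .
\end{equation*}
Then, for every $\lambda>0$,
\begin{equation}\label{eq:end}
\|\nabla h(\by)\|^2\le\lambda P
+\Big(1+\frac{4\ell}{\lambda}\Big)\|\bg\|^2-(\lambda+2\ell)Q .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:end}.
\end{proof}

We will apply it with $h=F_t$, $\bx=\bw_{t-1}$, and $\by=\bw_t$. The
decreases $\delta_t=\E[F_t(\bw_{t-1})-F_t(\bw_t)]$ satisfy
\begin{equation}\label{eq:tele}
\begin{split}
\sum_{t=1}^T\delta_t&=F_0(\bw_0)-\E F_T(\bw_T)+\Delta_T\\
&\le F_0(\bw_0)-F^*+\Delta_T .
\end{split}
\end{equation}

\subsection{Convergence analysis for FedAVG-ISCC}

We require the learning rate to satisfy
\begin{equation}\label{eq:step}
L\eta\tau\le\tfrac12,\qquad L\eta(\tau-1)\le\tfrac13 .
\end{equation}
The following estimate holds in every round, including the first.

\begin{lemma}\label{lem:avg}
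Under Assumptions 1--3 and \eqref{eq:step}, FedAVG-ISCC satisfies
\begin{equation}\label{eq:round}
\begin{split}
\E\|\nabla F_t(\bw_t)\|^2\le{}&\frac{3\delta_t}{\eta\tau}
+\frac{4\E\|\beps_t\|^2}{\eta^2\tau^2}
+4L\eta\sigma^2\sum_n(\rho^n_t)^2\\
&+\tfrac32L^2\eta^2(\tau-1)^2\beta^2\\
&+3L^2\eta^2(\tau-1)\sigma^2 .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\begin{theorem}\label{thm:avg}
Under Assumptions 1--3 and \eqref{eq:step}, FedAVG-ISCC satisfies
\begin{equation}\label{eq:main}
\begin{split}
\Gamma_T\le{}&
\underbrace{\frac{4(F_0(\bw_0)-F^*)}{T\eta\tau}}_{\textup{initialization}}
+\underbrace{\frac{3\Delta_T}{T\eta\tau}}_{\textup{sensing}}
+\underbrace{\frac{4\mathcal{E}_T}{\eta^2\tau^2}}_{\textup{channel}}
+\underbrace{4L\eta\sigma^2\bar\rho}_{\textup{variance}}\\
&+\underbrace{\tfrac32L^2\eta^2(\tau-1)^2\beta^2
+3L^2\eta^2(\tau-1)\sigma^2}_{\textup{local updates}} .
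\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Shifting the index gives
\begin{equation}\label{eq:shift}
T\Gamma_T\le\|\nabla F_1(\bw_0)\|^2+\sum_{t=1}^T\E\|\nabla F_t(\bw_t)\|^2 .
\end{equation}
By \eqref{eq:gap} and $2L\le1/(\eta\tau)$, the first term is at most
$(F_0(\bw_0)-F^*)/(\eta\tau)$. Bound the sum by \eqref{eq:round} and
\eqref{eq:tele}, and divide by $T$.
\end{proof}

\subsection{Convergence analysis for FedSGD-ISCC}

Without local updates or mini-batch noise, Lemma~\ref{lem:end} controls both
ends of a round at once.

\begin{lemma}\label{lem:sgd}
Under Assumption 1 and $\eta\le1/L$, FedSGD-ISCC satisfies
\begin{equation*}
\E\|\nabla F_t(\bw_{t-1})\|^2+\E\|\nabla F_t(\bw_t)\|^2
\le\frac{4\delta_t}{\eta}+3\E\|\beps_t\|^2 .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

\begin{theorem}\label{thm:sgd}
Under Assumption 1 and $\eta\le1/L$, FedSGD-ISCC satisfies
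\begin{equation}\label{eq:main2}
\Gamma_T\le\frac{4(F_0(\bw_0)-F^*)}{T\eta}+\frac{4\Delta_T}{T\eta}
+3\mathcal{E}_T .
\end{equation}
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:sgd} over $t$. The left side contains every term on the
right of \eqref{eq:shift}. Now apply \eqref{eq:tele}.
\end{proof}

\subsection{Performance analysis and discussion}

\subsubsection{Recovery of the printed bounds}

Put $R_T=\frac1T\big(1+\sum_{t=2}^TS_t^2/S_{t-1}^2\big)$. For $\alpha^2<2$,
Theorem~1 of \cite{Source} asserts $\Gamma_T\le B_T$, where
\begin{equation}\label{eq:printed}
\begin{split}
(2-\alpha^2)B_T={}&\frac{4(F_0(\bw_0)-F^*)}{T\eta\tau}
+\frac{4\mathcal{E}_T}{\eta^2\tau^2}+4L\eta\sigma^2\bar\rho\\
&+R_T\beta^2+(4+R_T)L^2\eta^2(\tau-1)\sigma^2\\
&+\frac{\alpha^2}{T}\sum_{t=2}^T\frac{D_t^2}{S_{t-1}^2}G_t .
\end{split}
\end{equation}
Because $S_t\ge S_{t-1}$, its learning-rate condition reduces to
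\begin{equation}\label{eq:printedstep}
2L^2\eta^2\tau(\tau-1)\le\tfrac15 .
\end{equation}
Its proof also assumes $L\eta\tau\le\frac12$. Theorem~2 of \cite{Source}
asserts $\Gamma_T\le B'_T$ for FedSGD-ISCC under a condition that includes
$\eta\le1/L$. Here $B'_T$ is $B_T$ with $\tau=1$ and $\sigma=0$.

\begin{corollary}\label{cor:source}
Let Assumptions 1--3 hold with $\alpha^2<2$. For FedAVG-ISCC, assume
\eqref{eq:printedstep}, and assume $L\eta\le\frac12$ if $\tau=1$. For
FedSGD-ISCC, assume $\eta\le1/L$. Then, respectively,
\begin{equation}\label{eq:corrected}
\Gamma_T\le B_T+\frac{3\Delta_T}{T\eta\tau},\qquad
\Gamma_T\le B'_T+\frac{4\Delta_T}{T\eta}.
\end{equation}
In particular, both printed bounds hold whenever $\Delta_T\le0$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:printedstep} gives $L^2\eta^2(\tau-1)^2\le\frac1{10}$.
For $\tau\ge2$ it also gives $L^2\eta^2\tau^2\le\frac15$. Hence
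\eqref{eq:step} holds. Now compare \eqref{eq:main} and \eqref{eq:main2} with
\eqref{eq:printed} term by term, using $0<2-\alpha^2\le1$ and $R_T\ge1$.
\end{proof}

\subsubsection{Origin of the missing term}

Appendices B and C of \cite{Source} invoke smoothness in the form
\begin{equation*}
F_t(\bw)\le F_{t-1}(\bv)+\langle\nabla F_{t-1}(\bv),\bw-\bv\rangle
+\tfrac L2\|\bw-\bv\|^2
\end{equation*}
at $(\bw,\bv)=(\bw_t,\bw_{t-1})$. The two sides involve different datasets,
so this does not follow from \eqref{eq:descent}. Suppose that the smoothness
assumption is read as including this inequality for all $\bw$ and $\bv$.
Taking $\bw=\bv$ gives $F_t\le F_{t-1}$. Then $\Delta_T\le0$, the choice
$F^*=\inf F_T$ is admissible, and Corollary~\ref{cor:source} gives exactly
the printed inequalities.

\subsubsection{Convergence rate}

As in \cite{KLB}, a bound on the losses controls the change of the objective.

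\begin{corollary}
In Theorem~\ref{thm:avg}, suppose that the sample losses are nonnegative and
that, for some $C\ge0$, $\E F(\bw_{t-1};\mathcal{D}_t)\le C$ whenever
$D_t>0$. Then $\Delta_T\le C\ln(S_T/S_1)$. If also $\rho^n_t=1/N$ and
$\eta=\sqrt{N/(\tau T)}$, with $T$ large enough for \eqref{eq:step}, then
\begin{equation*}
\Gamma_T=\mathcal{O}\bigg(\frac{1+\sigma^2+\ln\frac{S_T}{S_1}}{\sqrt{N\tau T}}
+\frac{T\mathcal{E}_T}{N\tau}+\frac{N(\sigma^2+\tau\beta^2)}{T}\bigg),
\end{equation*}
where the implied constant depends only on $L$ and $C$.
\end{corollary}
\begin{proof}
We have $F_t-F_{t-1}=\frac{D_t}{S_t}\big(F(\cdot\,;\mathcal{D}_t)-F_{t-1}\big)$
and $D_t/S_t\le\ln(S_t/S_{t-1})$ for $t\ge2$. Summing gives the first claim.
For the second, substitute into \eqref{eq:main} with $F^*=0$ and
$F_0(\bw_0)\le C$.
\end{proof}

Thus the dissimilarity term vanishes as $T$ grows, whereas $B_T\ge\beta^2$
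for every $T$.

\section{Counterexamples}\label{sec:examples}

This section shows that both corrections in Corollary~\ref{cor:source} are
needed.

\subsection{Setup}

Take $N=q=1$, one new sample $y_t$ per round, full-batch gradients, and
$\beps_t=0$. The sample loss is $H(w-y_t)$, where $H(s)=s^2/2$ for $|s|\le1$
and $H(s)=|s|-\frac12$ otherwise. This loss is convex and nonnegative, and
$|H'|\le1$. All four assumptions of \cite{Source} therefore hold, at every
model and on every dataset, with $L=\alpha^2=G_t=1$ and $\beta=\sigma=0$. Let
$F^*\ge0$, which covers both $F^*=0$ and $F^*=\inf F_T$. Since
$\sum_{t\ge2}(t-1)^{-2}<2$,
\begin{equation}\label{eq:exB}
B_T<\frac{4F_0(w_0)}{T\eta\tau}+\frac2T .
\end{equation}

\subsection{Necessity of the sensing term}

Fix any $\eta>0$ and $\tau\ge1$. Let $w_0=y_1=0$, and let $y_t=Y=1+T\eta\tau$
for $t\ge2$. Then
\begin{equation*}
F_t(w)=\tfrac1tH(w)+\big(1-\tfrac1t\big)H(w-Y),
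\end{equation*}
and \eqref{eq:exB} gives $B_T<2/T$. The model stays at $0$ in the first
round. For $t\ge2$ and $w\le Y-1$,
\begin{equation*}
-1\le F_t'(w)\le-(1-2/t)\le0 .
\end{equation*}
Each local update thus moves the model to the right by at most $\eta$, and
all iterates stay in $[0,Y-1]$. Hence
\begin{equation*}
\Gamma_T\ge\frac1T\sum_{t=2}^{T-1}\Big(1-\frac2t\Big)^2\ge\frac{T-4}{4T}.
\end{equation*}
So $\Gamma_T>B_T$ for every $T\ge12$. In fact $\Gamma_T\to1$ while $B_T<2/T$,
so no constant factor repairs Theorem~1 of \cite{Source}. For $\tau=1$ the
two algorithms coincide here, so its Theorem~2 fails as well.

On $[0,Y-1]$ we have $F_t-F_{t-1}\le Y/(t(t-1))$, and therefore
$\Delta_T\le Y=1+T\eta\tau$. Letting $T\to\infty$ shows that the coefficients
$3$ and $4$ in \eqref{eq:corrected} cannot be lowered below $1$.

\subsection{Necessity of a learning-rate condition for one local update}

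For $\tau=1$, condition \eqref{eq:printedstep} allows every $\eta$. Take
$\eta=2$, $w_0=1$, and $y_t=0$ for all $t$. Then $\Delta_T=0$, $w_t=(-1)^t$,
and $\Gamma_T=1$, whereas \eqref{eq:exB} gives $B_T<3/T$.

\section{Conclusion}

Estimating the gradient at the end of each round reduces the analysis of
FL-ISCC to one inexact step on one smooth function. Sensing then enters only
through the telescoping sum \eqref{eq:tele}, as the term $\Delta_T$. The
bounds of \cite{Source} are false without this term. With it, and with the
learning-rate condition already used in their original proof, they hold with
the same or smaller constants and with no gradient bound.

\appendices

\section{Proof of Lemma~\ref{lem:end}}\label{app:end}

Put $\bg'=\nabla h(\by)$ and $\bp=\bg'-\bg+\ell\bd$. The function
\begin{equation*}
\psi(\bw)=h(\bx)+\langle\bg,\bw-\bx\rangle+\tfrac L2\|\bw-\bx\|^2-h(\bw)
\end{equation*}
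is nonnegative by \eqref{eq:descent}, and its gradient is $2L$-Lipschitz.
Since $\psi(\by)=\gamma(P-Q)$ and $\nabla\psi(\by)=-\bp$, inequality
\eqref{eq:gap} gives $\|\bp\|^2\le4\ell(P-Q)$. This is the interpolation
inequality of \cite{THG}. Using $\|\bg'-\bg\|\le\ell\|\bd\|$ and then Young's
inequality,
\begin{align*}
\|\bg'\|^2&=\|\bg\|^2+2\langle\bg,\bp-\ell\bd\rangle+\|\bg'-\bg\|^2\\
&\le\|\bg\|^2+2\langle\bg,\bp\rangle-2\ell Q\\
&\le\Big(1+\frac{4\ell}{\lambda}\Big)\|\bg\|^2
+\frac{\lambda}{4\ell}\|\bp\|^2-2\ell Q .
\end{align*}
Substituting the bound on $\|\bp\|^2$ gives \eqref{eq:end}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Put $\bx=\bw_{t-1}$, $\bg=\nabla F_t(\bx)$, $\gamma=\eta\tau$, and
$\ell=L\gamma\le\frac12$. Let
$\br^n_i=\nabla F^n_t(\bw^n_{t,i})-\nabla F^n_t(\bx)$, and define
\begin{equation*}
\bb=\frac1\tau\sum_{i=0}^{\tau-1}\sum_n\rho^n_t\br^n_i,\qquad
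\bz=\frac1\tau\sum_{i=0}^{\tau-1}\sum_n\rho^n_t\bzeta^n_{t,i}.
\end{equation*}
By \eqref{eq:local} and \eqref{eq:avg}, $\bw_t=\bx-\gamma\bd$ with
\begin{equation*}
\bd=\bg+\bu+\bz,\qquad\bu=\bb-\beps_t/\gamma .
\end{equation*}
By Assumption 2, the noise vectors of round $t$ are orthogonal in mean square
to one another and to each $\nabla F^n_t(\bx)$. In particular,
\begin{equation}\label{eq:noise}
\E\langle\bg,\bz\rangle=0,\qquad
\ell\,\E\|\bz\|^2\le L\eta\sigma^2\sum_n(\rho^n_t)^2 .
\end{equation}

\textit{1) The gradient at the end of the round:}
Since $\frac\ell2\|\bd\|^2\le\frac12\|\bg+\bu\|^2+\ell\|\bz\|^2$, the
quantity $Q$ of Lemma~\ref{lem:end} satisfies
\begin{equation*}
Q\ge\tfrac12\|\bg\|^2-\tfrac12\|\bu\|^2-\ell\|\bz\|^2+\langle\bg,\bz\rangle .
\end{equation*}
Insert this into \eqref{eq:end} with $h=F_t$ and $\lambda=3$, and take
expectations. The coefficient of $\E\|\bg\|^2$ is
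$\frac\ell3-\frac12\le-\frac13$. Using $3+2\ell\le4$ and
$\|\bu\|^2\le2\|\bb\|^2+2\|\beps_t\|^2/\gamma^2$, we obtain
\begin{equation}\label{eq:almost}
\begin{split}
\E\|\nabla F_t(\bw_t)\|^2\le{}&\frac{3\delta_t}{\gamma}
+\frac{4\E\|\beps_t\|^2}{\gamma^2}+4\ell\,\E\|\bz\|^2\\
&+4\E\|\bb\|^2-\tfrac13\E\|\bg\|^2 .
\end{split}
\end{equation}

\textit{2) The effect of the local updates:}
For a family $X=(X^n)_n$ of random vectors, use the norm
$\|X\|_\rho=(\sum_n\rho^n_t\E\|X^n\|^2)^{1/2}$. Put
$M^2=\alpha^2\E\|\bg\|^2+\beta^2$. By \eqref{eq:local},
\begin{equation*}
\bx-\bw^n_{t,i}=\eta\Big[i\nabla F^n_t(\bx)+\sum_{j<i}\bzeta^n_{t,j}\Big]
+\eta\sum_{j<i}\br^n_j .
\end{equation*}
By orthogonality and Assumption 3, the bracket has squared norm at most
$i^2M^2+i\sigma^2$. Assumption 1 and the triangle inequality then give
\begin{equation*}
\|\br_i\|_\rho\le v_i:=L\eta\Big(\sqrt{i}\,\sqrt{iM^2+\sigma^2}
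+\sum_{j<i}\|\br_j\|_\rho\Big).
\end{equation*}
Let $\bar v$ be the mean of $v_0,\dots,v_{\tau-1}$. This sequence is
nondecreasing, so $\sum_{j<i}\|\br_j\|_\rho\le\sum_{j<i}v_j\le i\bar v$. The
mean of the indices $0,\dots,\tau-1$ is $k=(\tau-1)/2$. Averaging the
definition of $v_i$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation*}
\bar v\le L\eta\sqrt{k^2M^2+k\sigma^2}+L\eta k\,\bar v .
\end{equation*}
By \eqref{eq:step}, $L\eta k\le\frac16$, and hence
$\bar v\le\frac65L\eta\sqrt{k^2M^2+k\sigma^2}$. The triangle and Jensen
inequalities give
$(\E\|\bb\|^2)^{1/2}\le\frac1\tau\sum_i\|\br_i\|_\rho\le\bar v$. Therefore
\begin{equation}\label{eq:bias}
\begin{split}
4\E\|\bb\|^2&\le6L^2\eta^2(k^2M^2+k\sigma^2)\\
&\le\tfrac13\E\|\bg\|^2+6L^2\eta^2(k^2\beta^2+k\sigma^2),
\end{split}
\end{equation}
where the last step uses $6(L\eta k)^2\alpha^2\le\alpha^2/6\le\frac13$.
Substituting \eqref{eq:noise} and \eqref{eq:bias} into \eqref{eq:almost}
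gives \eqref{eq:round}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

By \eqref{eq:sgd}, Lemma~\ref{lem:end} applies with $h=F_t$,
$\bx=\bw_{t-1}$, $\gamma=\eta$, and $\bd=\bg+\beps_t$. Since $\ell\le1$, we
have $Q\ge\frac12\|\bg\|^2-\frac12\|\beps_t\|^2$. With $\lambda=4$,
inequality \eqref{eq:end} gives
\begin{equation*}
\|\nabla F_t(\bw_t)\|^2\le4P-\|\bg\|^2+(2+\ell)\|\beps_t\|^2 .
\end{equation*}
Use $2+\ell\le3$ and take expectations. \hfill$\square$

\end{document}
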